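# Federated Stochastic Approximation with Private Behavior Policies: The Exact Price and Applications in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard argument for federated reinforcement learning is that $N$ agents can learn $N$ times faster without disclosing their behavior policies. The speedup has been proved, but the usual algorithms do disclose the policies. We determine the cost of having both. Privacy means that replacing one agent's policy changes the law of the whole transcript by at most a factor $e^\alpha$, up to a small additive term. For regular finite models, we find the exact asymptotic minimax risk as $\alpha\to0$. It is finite, and it is the Cramér–Rao bound with the average Fisher information replaced by the second moment of an optimal-transport barycenter of the agents' scores. For $Q$-learning and off-policy TD-learning on Markovian trajectories, we give a private algorithm that uses $\tilde O\big(1/(N\mu_{1/2}(1-\gamma)^3\epsilon^2)\big)$ samples per agent, plus a burn-in. Here $\mu_{1/2}$ is the power mean of order $1/2$ of the agents' visitation frequencies. We prove a matching lower bound. The privacy level does not enter this rate. It only sets a minimum number of agents, proportional to $\alpha^{-2}$, below which no amount of data suffices.

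## 1. Introduction

Stochastic approximation (SA) finds the fixed point of an operator from noisy evaluations. In reinforcement learning (RL), the noise is a Markovian trajectory generated by a behavior policy. In federated RL, $N$ agents collect such trajectories and cooperate through a server.

Khodadadian, Sharma, Joshi and Maguluri [12] gave two reasons for this arrangement. The first is linear speedup, which they proved. The second is that an agent who uploads only its iterates keeps its behavior policy private. They did not formalize this claim, and it fails in a simple way. If rewards are positive, the first table uploaded in their federated $Q$-learning is nonzero exactly at the pairs the agent has visited.

There is also a real tension between the two goals. An efficient estimator weights each agent by how often it visits a state–action pair, and these frequencies are the secret. Local differential privacy would hide them, but it multiplies the variance by a factor of order $\alpha^{-2}$ [3, 7].

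*We show that policies can be hidden at a cost that does not grow as $\alpha\to0$, and we identify this cost.* At a common fixed point, every agent's update has mean zero, whatever its policy. Collaboration locates the fixed point much more accurately than any one agent can. Near that point, all agents can therefore send messages with almost the same law.

The table gives the consequence for $Q$-learning with error $\epsilon$. Here $H=1/(1-\gamma)$, $\mu^i$ is the stationary distribution of agent $i$, and each coverage parameter is minimized over state–action pairs. Logarithms and burn-in terms are omitted.

| | Coverage parameter | Samples per agent | Privacy guarantee |
|---|---|---|---|
| [12] | $\mu_{\min}=\min_i\mu^i$ | $\lvert\mathcal S\rvert^2H^9/(N\mu_{\min}^5\epsilon^2)$ | none |
| [21] | $\mu_{\rm avg}=\frac1N\sum_i\mu^i$ | $H^5/(N\mu_{\rm avg}\epsilon^2)$ | none |
| This paper | $\mu_{1/2}=(\frac1N\sum_i\sqrt{\mu^i})^2$ | $H^3/(N\mu_{1/2}\epsilon^2)$, tight | Definition 3.1 |

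Our contributions are organized as follows.

- In Section 3.2, we show that linear speedup is compatible with privacy for contractive SA with a common fixed point, in any norm and under Markovian noise.
- In Section 3.3, we prove the main result, an exact efficiency bound for private estimation. It holds for all interactive protocols and is attained in two rounds.
- In Section 4.1, we give private federated $Q$-learning and off-policy TD-learning with finite-sample guarantees. Their privacy needs no ergodicity or coverage assumption.
- In Section 4.2, we prove that their rate is optimal and that a minimum number of agents is necessary.
- Section 5 explains the ideas, and the appendices contain the full proofs.

## 2. Related Work

**Federated SA and RL.** Following [12], Woo, Joshi and Chi [21] showed that collective coverage suffices for $Q$-learning, with their best rate obtained by weighting agents according to their visits. Salgia and Chi [18] obtained the optimal factor $H^3$ with a generative model, where there is no behavior policy. Heterogeneous operators are treated in [16, 22], and adversarial agents in [15]. These works do not bound what the messages reveal about a policy.

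**Local differential privacy.** Minimax rates, Fisher information bounds and exact efficiency under local differential privacy are developed in [7], [3] and [20]. Applications to RL include [8, 23]. That notion protects every realization of the data and is stronger than ours. We borrow from this literature the use of a private pilot estimate followed by a locally optimal mechanism [20], and the Fisher information approach to interactive lower bounds [3].

**Privacy of distributions.** Our definition is an interactive form of the profile-based privacy of Geumlek and Chaudhuri [9], a relative of Pufferfish privacy [13]. The closest mechanism is that of Kawamoto and Murakami [11], who hide a distribution by coupling it to a common target. In these mechanisms the distributions are known, exactly or approximately, and utility means low distortion of the data. Here the distributions depend on the parameter being learned, and the problem is to find the best possible estimator. Wasserstein barycenters [1] play a similar role in regression under demographic parity [6, 14].

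## 3. Private Federated Stochastic Approximation with Markovian Noise

### 3.1 Model

The $N$ agents share an unknown *environment* $e$. Agent $i$ has a *profile* $k_i$, such as its behavior policy and initial distribution. Given these, the agents observe independent data $X_1,\dots,X_N$. Each $X_i$ is a trajectory of length $T$ whose law depends on $(e,k_i)$.

A protocol runs for finitely many rounds. Each message is a finite bit string computed from the sender's profile, data and private randomness, and from the earlier messages. The *transcript* $\Pi$ consists of all messages and the server's random bits. The output is a function of $\Pi$. Throughout, $\alpha\in(0,1]$ and $\delta\in(0,1/2]$.

**Definition 3.1.** A protocol is *$(\alpha,\delta)$-private* if
$$\mathbb P_{e,\mathbf k}(\Pi\in E)\le e^\alpha\,\mathbb P_{e,\mathbf k'}(\Pi\in E)+\delta$$
for every environment $e$, every event $E$, and all profile vectors $\mathbf k,\mathbf k'$ that differ in one agent.

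The observer may know the environment and all the other profiles. The definition assumes that everyone follows the protocol, and it protects the policy rather than the realized trajectory. The model has no shared secret keys or computational assumptions.

Below, to *round* $x\in[-1,1]$ means to draw a sign in $\{-1,1\}$ with mean $x$.

### 3.2 Generalized Private Federated Stochastic Approximation

We start with the homogeneous setting of [12], in which the operators and noise differ across agents but the fixed point is shared. Fix a norm on $\mathbb R^d$, scaled so that $\|\cdot\|_\infty\le\|\cdot\|_c\le u\|\cdot\|_\infty$. A finite Markov chain has *mixing time at most $\tau$* if, from every state, its law after $\tau$ steps is within $1/4$ of its stationary law in total variation.

**Assumption 3.1.** For every environment and profile, agent $i$ observes a finite Markov chain $(y^i_t)$ with mixing time at most $\tau$, and can evaluate a map $G^i(\theta,y)$. The stationary mean $\bar G^i$ is a $\gamma_c$-contraction in $\|\cdot\|_c$, with $\gamma_c<1$. Its fixed point $\theta^*$ depends only on the environment, and $\|\theta^*\|_c\le D$. Finally, $\|G^i(\theta,y)-\theta\|_\infty\le B$ whenever $\|\theta\|_c\le2D$.

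**Algorithm 1 (private federated SA).** Start from $\theta_0=0$. For $r=0,\dots,R-1$ and each coordinate $j=1,\dots,d$:

1. Each agent takes $2K$ new steps and averages $(G^i(\theta_r,y^i_t)-\theta_r)_j$ over the last $K$ of them.
2. It divides this average by $s_r$, clips it to $[-1,1]$, rounds it and sends the sign.
3. The server sets $(\theta_{r+1})_j=(\theta_r)_j+s_r\cdot(\text{average sign})$.

The values of $R$, $K$ and $s_r$ are given in Appendix B.

**Theorem 3.1.** *Let $L=2\log(2NT/\delta)$. Under Assumption 3.1, there is a constant $C=C(d,u,\gamma_c,B,D,\tau)$ with the following property. If $N\ge CL^3/\alpha^2$ and $T\ge CL^2$, then Algorithm 1 is $(\alpha,\delta)$-private, and with probability at least $1-\delta$,*
$$\|\theta_R-\theta^*\|_c^2\le \frac{CL^3}{NT}.$$

Thus the $1/(NT)$ rate survives, and $\alpha$ restricts only $N$. We next ask exactly how much efficiency is lost.

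### 3.3 Main result

Let the environment be a parameter $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. Write $p_{\theta,k}$ for the law of the data under profile $k$, and $|\cdot|$ for the Euclidean norm. Risk is measured with the profiles drawn independently from a known distribution $(w_k)$, with all $w_k>0$. Privacy is still required for every fixed profile vector.

**Assumption 3.2.** The sets of profiles and of data values are finite. On a neighborhood of $\Theta$, each $p_{\theta,k}$ is twice continuously differentiable in $\theta$, with support independent of $\theta$. For some $c_0>0$ and all $\theta,\theta'\in\Theta$,
$$\sum_kw_k\|p_{\theta,k}-p_{\theta',k}\|_1\ge c_0|\theta-\theta'|.$$

For example, $\theta$ may list the free transition probabilities of a Markov decision process (MDP) whose transition probabilities are bounded away from zero. The last condition then holds if each state–action pair can be visited under some profile. The trajectories may have any fixed length and need not mix.

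Let $\psi_{\theta,k}=\nabla_\theta\log p_{\theta,k}$ be the score and $F_k(\theta)$ its covariance. Without privacy, the optimal asymptotic risk is $\operatorname{tr}(F^{-1})/N$, where $F=\sum_kw_kF_k$.

A *coupling at $\theta$* is a joint law $\Gamma$ of a tuple $(X^{(k)})_k$, with one entry for each profile, such that $X^{(k)}\sim p_{\theta,k}$. Define
$$\bar\psi_\theta=\sum_kw_k\,\psi_{\theta,k}(X^{(k)}),\qquad J_\Gamma=\mathbb E_\Gamma\big[\bar\psi_\theta\bar\psi_\theta^\top\big],\qquad v(\theta)=\min_\Gamma\operatorname{tr}(J_\Gamma^{-1}).\tag{1}$$
The trace is $+\infty$ if $J_\Gamma$ is singular.

**Theorem 3.2.** *Under Assumption 3.2, $v$ is finite and continuous, and the following hold.*

1. *Consider any sequence of $(\alpha_N,\delta_N)$-private protocols with $\alpha_N,\delta_N\to0$. For every interior point $\theta_0$ and every neighborhood $U\subset\Theta$ of it,*
$$\liminf_{N\to\infty}\ \sup_{\theta\in U}\ N\,\mathbb E_\theta|\hat\theta-\theta|^2\ \ge\ v(\theta_0).$$
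2. *For large $N$, Algorithm 2 is $(N^{-1/8},e^{-cN^{1/40}})$-private for some $c>0$. Its output satisfies $N\,\mathbb E_\theta|\hat\theta-\theta|^2\to v(\theta)$ uniformly on $\Theta$.*

**Algorithm 2 (barycentric score step).** Write $f_\theta(k,x)=w_kp_{\theta,k}(x)$.

1. The first $N_1=\lceil N^{7/8}\rceil$ agents report $(k_i,X_i)$ by randomized response at level $N^{-1/8}$. The server forms the unbiased estimate $\hat f$ of their average law.
2. The server finds $\tilde\theta\in\Theta$ minimizing $\|\hat f-f_{\tilde\theta}\|_1$. If the minimum exceeds $N^{-3/10}$, it returns $\tilde\theta$ and stops. Otherwise it selects a coupling $\Gamma$ attaining $v(\tilde\theta)$.
3. Each remaining agent draws a tuple from $\Gamma$ conditioned on $X^{(k_i)}=X_i$, and sends it.
4. The server returns $\hat\theta=\tilde\theta+J_\Gamma^{-1}\cdot(\text{average of }\bar\psi_{\tilde\theta}\text{ over the tuples})$.

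So each agent sends its own trajectory together with a decoy for every other profile. The decoys are correlated with the true trajectory in the way that best preserves information.

**Corollary 3.2.1.** *Privacy is free, meaning $v=\operatorname{tr}(F^{-1})$, if and only if the score has the same law under all profiles. If $d=1$ and $\chi_k$ is the quantile function of the score under profile $k$, then*
$$\frac1v=\int_0^1\Big(\sum_kw_k\chi_k\Big)^2=F-\sum_kw_k\int_0^1\Big(\chi_k-\sum_lw_l\chi_l\Big)^2\ \le\ \Big(\sum_kw_k\sqrt{F_k}\Big)^2 .$$

For $d=1$, the information lost is therefore exactly the mean squared Wasserstein distance from the score laws to their barycenter.

## 4. Off-Policy Federated Reinforcement Learning with Tabular Representation

Consider an MDP with pairs $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$, kernel $P$, rewards $r(z)\in[0,1]$ and discount $\gamma\in[1/2,1)$. Both $P$ and $r$ are unknown. At each step, an agent observes $(z_t,r(z_t),S_{t+1})$.

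For $Q$-learning, let $V_Q(s)=\max_aQ(s,a)$. For TD-learning with target policy $\pi$, let $V_Q(s)=\sum_a\pi(a|s)Q(s,a)$. In both cases we seek the fixed point $Q^*$ of $\mathcal TQ=r+\gamma PV_Q$.

When agent $i$ follows a stationary policy with stationary law $\mu^i$ on $\mathcal Z$, define
$$\mu_{1/2}=\min_z\Big(\frac1N\sum_{i=1}^N\sqrt{\mu^i(z)}\Big)^2 .$$
An individual $\mu^i$ may vanish on most pairs.

### 4.1 Private federated $Q$-learning and TD-learning

The inputs are $\epsilon,\mu\in(0,1]$, $\tau\ge1$, and $\alpha,\delta$. Fix a large absolute constant $C_1$, and then a sufficiently large $C_0$. Let $L$ be the least even integer above $C_0\log\frac{N|\mathcal Z|H\tau}{\mu\epsilon\delta}$. Set
$$K_1=2\Big\lceil C_1\Big(\frac{L^2H^3}{N\mu\epsilon^2}+\frac{\tau+H}\mu\Big)\Big\rceil,\qquad K_2=2\Big\lceil C_1\Big(\frac{L^2H^2}{N\mu}+\frac\tau\mu\Big)\Big\rceil,$$
$$R=5HL^3,\qquad \beta=\frac{\alpha}{\sqrt{288RL}},\qquad\rho=\sqrt{2L/N}.$$

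The basic routine takes a rule that computes a number $Y_t\in[0,u]$ from the transition at time $t$. It returns lower confidence bounds on the means $m(z)=\mathbb E[Y_t\mid z_t=z]$.

**Algorithm 3: $\mathrm{Mean}(Y,u,h,K)$.** Set $I(z)=[0,u]$ for all $z$. For each $j=0,\dots,\lfloor\log_4h\rfloor$, run $L$ rounds of the following steps.

1. The server takes $c(z)$ to be the point one third of the way along $I(z)$ in odd rounds, and two thirds of the way in even rounds. It sets
$$\eta(z)=\min\Big\{\frac{\beta}{|I(z)|\sqrt K},\ \frac{2^j}{16u\sqrt L}\Big\}.$$
2. Each agent sets $x=0\in\mathbb R^{\mathcal Z}$ and takes $K$ new steps. On its $n$-th visit to $z$ in this round, provided $|x(z)|\le1/4$, it updates
$$x(z)\leftarrow x(z)+\frac{\eta(z)}{\sqrt{\max\{n,4^j\}}}\,(Y_t-c(z)).$$
3. Each agent rounds the coordinates of $x$ independently and sends the signs.
4. If the average sign at $z$ exceeds $\rho$, the server moves the left endpoint of $I(z)$ to $c(z)$. If it is below $-\rho$, the server moves the right endpoint to $c(z)$.

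Return the left endpoints.

The outer loop is the monotone variance-reduced value iteration of Sidford, Wang, Wu, Yang and Ye [19].

**Algorithm 4 (private federated $Q$-learning and TD-learning).** Set $Q=0$. Repeat the following $\lceil\log_2(H/\epsilon)\rceil$ times, and return $Q$.

1. Set $V_0=V_Q$ and $\ell_0=\mathrm{Mean}\big(r(z_t)+\gamma V_0(S_{t+1}),\,H,\,H,\,K_1\big)$.
2. Repeat $\lceil3H\rceil$ times: with $u=\max\{\|V_Q-V_0\|_\infty,\epsilon\}$, compute
$$\ell=\mathrm{Mean}\big(\gamma(V_Q-V_0)(S_{t+1}),\,u,\,1,\,K_2\big),\qquad Q\leftarrow\min\{H,\max\{Q,\ell_0+\ell\}\}.$$

**Theorem 4.1.** *Algorithm 4 uses at most $5HL^3$ rounds, in each of which an agent uploads one bit per pair. The number of samples per agent is*
$$T=O\Big(\frac{L^5H^3}{N\mu\epsilon^2}+\frac{L^3H\tau}{\mu}\Big).$$

1. *It is $(\alpha,\delta)$-private over all MDPs, initial distributions and behavior policies, including history-dependent policies.*
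2. *Suppose the behavior policies are stationary, their chains on $\mathcal Z$ have mixing time at most $\tau$, and $\mu_{1/2}\ge\mu$. If $N\ge CHL^5/(\alpha^2\mu)$, where $C$ is an absolute constant, then $\|Q-Q^*\|_\infty\le\epsilon$ with probability at least $1-\delta$. For $Q$-learning, the greedy policy is then $\epsilon$-optimal.*

### 4.2 Lower bounds

**Theorem 4.2.** *The following hold for $Q$-learning and for TD-learning, with no restriction on the number of rounds or the length of messages.*

1. *Let $\epsilon\le H/400$. There are two-state, two-action MDPs and behavior policies indexed by $k\in[0,1/2]$ with the following properties. Policy $k$ has mixing time $O(H)$. It visits one fixed pair with stationary frequency in $[k/3,k/2]$, and every other pair with frequency at least $1/6$. Draw the agents' policies independently from any finitely supported law $w$, and put $\mu_w=(\sum_kw_k\sqrt k)^2$. If an $(\alpha,\delta)$-private protocol with $\delta\le\mu_w/(3TH)$ is $\epsilon$-accurate with probability at least $3/4$ on each of these MDPs, then*
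$$T\ge\frac{H^3}{240000\,N\mu_w\epsilon^2}.$$
2. *Let $n=|\mathcal S|(|\mathcal A|-1)\ge10$ and $\delta\le\alpha/(100N^2)$. Suppose a protocol is $(\alpha,\delta)$-private over stationary policies. Suppose also that, on every MDP with uniform transitions, it has error below $1/2$ with probability at least $3/4$ when all agents act uniformly at random. Then, whatever $T$ is,*
$$N\ge\frac{n}{30\alpha^2}.$$

In part 1, Chebyshev's inequality gives $\mu_{1/2}\ge\mu_w/12$ with probability at least $1-2/(N\mu_w)$. The leading term of Theorem 4.1 is therefore optimal up to logarithms *for every distribution of coverage across the agents*. For example, suppose a fraction $p$ of the agents visit a pair and the rest never do. The cost scales as $1/p$ without privacy and as $1/p^2$ with it.

In part 2, $\mu_{1/2}=1/|\mathcal Z|$. So the condition on $N$ in Theorem 4.1 cannot be improved in general by more than a factor of $H$ and logarithms.

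## 5. Proof Sketch

### 5.1 Illustrative example and the challenge

Suppose agent $i$ has $n_i$ samples from $\mathcal N(\theta,1)$ with mean $\bar X_i$, and $n_i$ is secret. Given a public estimate $\tilde\theta$, the efficient message $n_i(\bar X_i-\tilde\theta)$ reveals $n_i$ through its variance.

The standardized message $\sqrt{n_i}(\bar X_i-\tilde\theta)$ has law $\mathcal N(\sqrt{n_i}(\theta-\tilde\theta),1)$. It is nearly independent of $n_i$ once $\tilde\theta$ is much more accurate than a single agent's estimate. Averaging these messages gives information $N(\frac1N\sum_i\sqrt{n_i})^2$, which explains $\mu_{1/2}$.

On a Markovian trajectory, visit counts are random and correlated with the noise at every pair. A Gaussian approximation does not suffice, because its error depends on the policy and does not shrink with $N$.

### 5.2 Exactly uniform messages

In Algorithm 3, suppose that $c=m$. Then $x$ is a martingale that moves in one coordinate at a time, so every product of distinct coordinates is also a martingale. The rounded vector is therefore *exactly* uniform on $\{-1,1\}^{\mathcal Z}$, for any policy.

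When $c\ne m$, the drift at $z$ is at most $2\beta\sqrt{n(z)/K}$, where $n(z)$ is the visit count. The counts sum to $K$, so the drift has Euclidean norm at most $2\beta$ in every dimension.

### 5.3 From private protocols to couplings

Privacy makes the transcript almost independent of an agent's profile. Draw one transcript, and then draw that agent's data from its conditional law under each profile. After a small correction, this is a coupling $\Gamma$. Jensen's inequality bounds the agent's contribution to the Fisher information by $J_\Gamma$.

## 6. Conclusion

When agents share a fixed point, linear speedup and privacy of behavior policies are compatible. In regular finite models, the exact price is the transport problem (1). In tabular RL, it is the replacement of the arithmetic mean of visitation frequencies by their power mean of order $1/2$.

We have not determined whether the burn-in in Theorem 4.1, or the factor $H$ in its condition on $N$, is necessary. The shared fixed point cannot simply be dropped. If $G^i\equiv b_i\in\{0,1\}$, the problem becomes locally private averaging of bits, whose error is at least of order $N^{-1/2}$ for small $\delta$, whatever $T$ is [5].

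## References

1. M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
2. M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
3. L. P. Barnes, W.-N. Chen and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783.
4. M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
5. T.-H. H. Chan, E. Shi and D. Song. Optimal lower bound for differentially private multi-party aggregation. *ESA*, 2012.
6. E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.
7. J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
8. E. Garcelon, V. Perchet, C. Pike-Burke and M. Pirotta. Local differential privacy for regret minimization in reinforcement learning. *NeurIPS*, 2021.
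9. J. Geumlek and K. Chaudhuri. Profile-based privacy for locally private computations. arXiv:1903.09084.
10. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
11. Y. Kawamoto and T. Murakami. Local distribution obfuscation via probability coupling. arXiv:1907.05991.
12. S. Khodadadian, P. Sharma, G. Joshi and S. T. Maguluri. Federated stochastic approximation under Markov noise and heterogeneity: applications in reinforcement learning. arXiv:2206.10185.
13. D. Kifer and A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM TODS*, 2014.
14. T. Le Gouic, J.-M. Loubes and P. Rigollet. Projection to fairness in statistical learning. Preprint, 2020.
15. S. Maity and A. Mitra. Learning from unreliable trajectories: adversarially-robust federated Q-learning. arXiv:2610.06918.
16. P. Mangold, S. Samsonov, S. Labbi, I. Levin, R. Alami, A. Naumov and E. Moulines. SCAFFLSA: taming heterogeneity in federated linear stochastic approximation and TD learning. arXiv:2402.04114.
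17. D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 2015.
18. S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
19. A. Sidford, M. Wang, X. Wu, L. Yang and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
20. L. Steinberger. Efficiency in local differential privacy. arXiv:2301.10600.
21. J. Woo, G. Joshi and Y. Chi. The blessing of heterogeneity in federated Q-learning: linear speedup and beyond. arXiv:2305.10697.
22. F. Zhu, A. Mitra and R. W. Heath. Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. arXiv:2504.11645.
23. Effective participation under local privacy in federated offline reinforcement learning. arXiv:2612.08804.

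# Appendices

Appendix A collects two tools. Appendices B, C, D and E prove Theorems 3.1, 3.2, 4.1 and 4.2, respectively.

## A. Preliminaries

**Product structure.** Every protocol has the standard rectangle property
$$\mathbb P(\Pi=\omega\mid\text{profiles and data})=q_0(\omega)\prod_{i=1}^Nq_i(\omega\mid k_i,X_i).\tag{2}$$
Here $q_i$ is the probability that agent $i$ sends its messages in $\omega$ when shown the other messages in $\omega$. No factor depends on the environment. The same formula holds for every prefix of the transcript. In particular, independent pairs $(k_i,X_i)$ remain independent given $\Pi$.

**Nearly uniform messages.** Let $U$ be uniform on $\{-1,1\}^m$. Call a law $p$ *$\kappa$-fair* if
$$\mathbb E_U[(p/U)^\lambda]\le e^{\lambda(\lambda-1)\kappa}\quad\text{for all }\lambda\notin(0,1).$$
A fair law has full support. By convexity, mixtures of $\kappa$-fair laws are $\kappa$-fair.

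Let $p_x$ be the law obtained by rounding the coordinates of $x$ independently. For $x,x'\in[-\frac12,\frac12]^m$ and $\lambda\notin(0,1)$,
$$\sum_bp_x(b)^\lambda p_{x'}(b)^{1-\lambda}\le\exp\big(2\lambda(\lambda-1)|x-x'|^2\big).\tag{3}$$
Indeed, in one coordinate the log-likelihood ratio is at most $2|x-x'|$ in absolute value. By [4, Proposition 3.3], a log-likelihood ratio bounded by $a$ in absolute value gives Rényi divergence at most $\lambda a^2/2$ for each order $\lambda>1$. Multiply over coordinates, and exchange $x$ and $x'$ for $\lambda<0$.

**Lemma A.1.** *Consider a protocol with a deterministic server and at most $R$ rounds, in each of which all agents simultaneously send sign vectors. For each environment, call some transcript prefixes good. Suppose that for every profile vector:*

- *all prefixes are good with probability at least $1-\delta/2$;*
- *given a good prefix, each agent's next message has a $\kappa$-fair law.*

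*If $R\kappa\le\alpha^2/(36\log(2/\delta))$, the protocol is $(\alpha,\delta)$-private.*

*Proof.* Let $\mathbb P,\mathbb P'$ be the transcript laws for two profiles of agent $i$. Let $\mathbb P^0$ be the law when agent $i$ sends uniform signs instead. By (2), the next messages are independent given a prefix, and the other agents' conditional laws are the same in all three cases.

Let $\mathcal G$ be the event that all prefixes are good. Conditioning round by round gives $\mathbb E^0[(\mathbb P/\mathbb P^0)^\lambda1_{\mathcal G}]\le e^{\lambda(\lambda-1)R\kappa}$, and likewise for $\mathbb P'$. For $t\ge1$, Cauchy–Schwarz gives
$$\mathbb E\big[(\mathbb P/\mathbb P')^t1_{\mathcal G}\big]=\mathbb E^0\big[(\mathbb P/\mathbb P^0)^{1+t}(\mathbb P'/\mathbb P^0)^{-t}1_{\mathcal G}\big]\le e^{(1+2t)^2R\kappa}\le e^{9t^2R\kappa}.$$
Take $t=2\log(2/\delta)/\alpha$. By Markov's inequality, $\mathcal G\cap\{\mathbb P>e^\alpha\mathbb P'\}$ has $\mathbb P$-probability at most $e^{9t^2R\kappa-\alpha t}\le\delta/2$. Adding $\mathbb P(\mathcal G^c)\le\delta/2$ proves the claim. ∎

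## B. Analysis of Private Federated Stochastic Approximation

*Proof of Theorem 3.1.* The parameters are
$$R=\Big\lceil\frac{2L}{1-\gamma_c}\Big\rceil,\quad K=\Big\lfloor\frac T{2dR}\Big\rfloor,\quad\rho=\sqrt{\frac{2L}N},\quad\beta=\frac\alpha{\sqrt{72dRL}},\quad\sigma=5B\sqrt{\frac{\tau L}K},$$
$$e_0=D,\qquad s_r=4e_r/\beta+\sigma,\qquad e_{r+1}=\gamma_ce_r+2u\rho s_r .$$
For large $C$, we have $K\ge3\tau L$, $8u\rho/\beta\le(1-\gamma_c)/2$ and $2u\rho\sigma\le(1-\gamma_c)D/2$. Hence $e_{r+1}\le\frac{1+\gamma_c}2e_r+2u\rho\sigma$. It follows that $e_r\le D$ for all $r$, and that $e_R^2=O(L^3/(NT))$.

Call a prefix good if the current iterate satisfies $\|\theta_r-\theta^*\|_c\le e_r$. Condition on the whole past at the start of a block with a good prefix. Put $m_i=(\bar G^i(\theta_r)-\theta_r)_j$. Then $|m_i|\le2e_r$, so $|m_i|/s_r\le\beta/2$ and $|m_i|+\sigma\le s_r$.

After $K$ steps, the chain is within $e^{-L}$ of stationarity. For a stationary chain, an average of $K$ values of a function bounded by $B$ deviates from its mean by more than $\sigma$ with probability at most $2\exp(-K\sigma^2/(18B^2\tau))$ [17, Corollary 2.10]. Under stationarity, clipping therefore occurs with probability at most $2e^{-L}$, and it changes the value by at most $B/\sigma\le\sqrt K$. Consequently the sign $b_i$ satisfies
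$$|\mathbb Eb_i-m_i/s_r|\le2e^{-L}(1+\sqrt K)\le1/N.$$

The signs are conditionally independent across agents. By Hoeffding's inequality, their average is within $\rho$ of its mean except with probability $2e^{-L}$. If this holds in all $d$ blocks of iteration $r$, then
$$\|\theta_{r+1}-\theta^*\|_c\le\gamma_ce_r+us_r(\rho+1/N)\le e_{r+1}.$$
So all prefixes are good except with probability $2dRe^{-L}\le\delta/2$. This proves accuracy.

On a good prefix, $|\mathbb Eb_i|\le\beta/2+1/N\le\beta$, so the sign is $2\beta^2$-fair by (3). Lemma A.1, applied with $dR$ rounds, proves privacy. ∎

## C. The Exact Efficiency Bound

In this appendix, constants depend only on the model. Let $B$ bound the norm of every score.

### C.1 Continuity

The set $\mathcal J(\theta)$ of matrices $J_\Gamma$ is compact and convex. Differentiating the last condition in Assumption 3.2 and applying Cauchy–Schwarz gives $F\succeq c_0^2\,\mathrm{Id}$. The independent coupling has $J_\Gamma=\sum_kw_k^2F_k\succeq(\min_kw_k)F$. Hence $v$ is bounded.

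Given a coupling at $\theta$, change each entry by a maximal coupling of $p_{\theta,k}$ and $p_{\theta',k}$. This produces a coupling at $\theta'$, and changes the tuple with probability $O(|\theta-\theta'|)$. The scores are bounded and Lipschitz in $\theta$. Therefore
$$\text{every }J\in\mathcal J(\theta)\text{ is within }C|\theta-\theta'|\text{ of some }J'\in\mathcal J(\theta').\tag{4}$$
A minimizer in (1) has $\|J^{-1}\|\le\sup v$. So (4) shows that $v$ is continuous.

### C.2 Proof of Theorem 3.2, part 1

Put $\psi_i=\psi_{\theta,k_i}(X_i)$ and $g_i=\mathbb E[\psi_i\mid\Pi]$. The score of $\Pi$ is $\sum_ig_i$. For $i\ne j$, conditional independence gives $\mathbb E[g_ig_j^\top]=\mathbb E[\psi_i\psi_j^\top]=0$. The Fisher information of the transcript is thus
$$F_\Pi(\theta)=\sum_i\mathbb E[g_ig_i^\top].\tag{5}$$

Fix $i$. Let $\nu_k$ be the law of $\Pi$ given $k_i=k$, and let $\nu=\sum_kw_k\nu_k$. Averaging Definition 3.1 over the other profiles and the alternative profile gives
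$$\nu_k(E)\le e^\alpha\nu(E)+\delta.\tag{6}$$
So $\nu_k$ is within $\zeta=e^\alpha-1+\delta$ of $\nu$ in total variation.

Let $h_k(\omega)=\mathbb E[\psi_i\mid\Pi=\omega,k_i=k]$, with value zero where this is undefined. Since $\nu g_i=\sum_kw_k\nu_kh_k$,
$$\mathbb E_\nu\Big|g_i-\sum_kw_kh_k\Big|\le2B\zeta.$$

Now draw $\Pi\sim\nu$, together with $\Pi_k\sim\nu_k$ such that $\mathbb P(\Pi_k\ne\Pi)\le\zeta$ for each $k$. Given these, draw $X^{(k)}$ from the conditional law of $X_i$ given profile $k$ and transcript $\Pi_k$. Then $X^{(k)}\sim p_{\theta,k}$, so we have built a coupling $\Gamma_i$.

The function $\bar g=\mathbb E[\bar\psi_\theta\mid\Pi]$ is also within $2B\zeta$ of $\sum_kw_kh_k$ in $L^1(\nu)$. Both $g_i$ and $\bar g$ are bounded by $B$. By Jensen's inequality,
$$\mathbb E[g_ig_i^\top]\preceq\mathbb E[\bar g\bar g^\top]+8B^2\zeta\,\mathrm{Id}\preceq J_{\Gamma_i}+8B^2\zeta\,\mathrm{Id}.$$

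Average over $i$ and apply (4). For $|\theta-\theta_0|\le r$, the matrix $F_\Pi(\theta)/N$ lies in the closed convex set
$$\{A:\ A\preceq J+(Cr+8B^2\zeta)\,\mathrm{Id}\ \text{ for some }J\in\mathcal J(\theta_0)\}.$$
Take a smooth prior supported in this ball, with finite Fisher information $F_0$. The prior mean of $F_\Pi/N$ lies in the same set. The van Trees inequality [10] states that
$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(\mathbb EF_\Pi+F_0)^{-1}.$$
As $N\to\infty$, both $\zeta$ and $F_0/N$ tend to zero. So for small $r$, the limit inferior in the theorem is at least $\min_{J\in\mathcal J(\theta_0)}\operatorname{tr}\big((J+Cr\,\mathrm{Id})^{-1}\big)$. By compactness, this tends to $v(\theta_0)$ as $r\to0$. ∎

### C.3 Proof of Theorem 3.2, part 2

Let $\alpha=N^{-1/8}$ and $t=N^{-3/10}$. Randomized response on $m$ symbols reports the truth with probability $(e^\alpha-1)/(e^\alpha+m-1)$, and otherwise reports a uniform symbol. Its likelihood ratios are at most $e^\alpha$. The estimate $\hat f$ is an average of $N_1$ independent vectors of size $O(1/\alpha)$. For large $N$, Hoeffding's inequality gives
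$$\mathbb P(\|\hat f-\mathbb E\hat f\|_1>t)\le Ce^{-c'N_1\alpha^2t^2}\le e^{-cN^{1/40}}.\tag{7}$$
This holds for both fixed and random profiles.

*Privacy.* The first $N_1$ agents are protected by randomized response. For the others, fix any profile vector, and let $\hat w$ be the empirical law of its first $N_1$ entries. Then $\mathbb E\hat f(k,x)=\hat w_kp_{\theta,k}(x)$.

Suppose the event in (7) does not occur and the server does not stop. Then $\|\mathbb E\hat f-f_{\tilde\theta}\|_1\le2t$. Summing over $x$ gives $\|\hat w-w\|_1\le2t$. Hence $\|f_\theta-f_{\tilde\theta}\|_1\le4t$, and so $|\theta-\tilde\theta|\le4t/c_0$.

An agent with profile $k$ sends the tuple $\mathbf x$ with probability
$$\Gamma(\mathbf x)\,\frac{p_{\theta,k}(x^{(k)})}{p_{\tilde\theta,k}(x^{(k)})}=\Gamma(\mathbf x)\Big(1+\psi_{\tilde\theta,k}(x^{(k)})^\top(\theta-\tilde\theta)+O(t^2)\Big).\tag{8}$$
For two profiles, these probabilities differ by a factor $e^{O(t)}\le e^\alpha$. No other message depends on this agent. Together with (7), this proves privacy.

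*Risk.* With random profiles, $\mathbb E\hat f=f_\theta$. Outside the event in (7), the server does not stop and $|\theta-\tilde\theta|=O(t)$. Condition on such a first stage. Averaging (8) over $k\sim w$ shows that the tuples are independent with law
$$\Gamma\cdot\big(1+\bar\psi_{\tilde\theta}^\top(\theta-\tilde\theta)+O(t^2)\big).$$
Since $\mathbb E_\Gamma\bar\psi_{\tilde\theta}=0$, the vector $\bar\psi_{\tilde\theta}$ has mean $J_\Gamma(\theta-\tilde\theta)+O(t^2)$ and covariance $J_\Gamma+O(t)$. The conditional risk is therefore
$$\frac{v(\tilde\theta)+O(t)}{N-N_1}+O(t^4)=\frac{v(\theta)+o(1)}N.$$
The output is uniformly bounded, so the event in (7) contributes $o(1/N)$. All estimates are uniform in $\theta$. ∎

*Proof of Corollary 3.2.1.* Abbreviate $\psi_k=\psi_{\theta,k}(X^{(k)})$. For every coupling,
$$J_\Gamma=F-\sum_kw_k\,\mathbb E(\psi_k-\bar\psi)(\psi_k-\bar\psi)^\top.$$
So $v=\operatorname{tr}(F^{-1})$ exactly when the scores can be coupled to be equal. Any coupling of the scores lifts to a coupling of the data, which proves the first claim. For $d=1$, the quantile coupling maximizes all the terms $\mathbb E[\psi_k\psi_l]$ simultaneously. This gives the two equalities, and the last inequality is Minkowski's. ∎

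## D. Private Federated $Q$-learning and TD-learning

The quantities $K_1,K_2,R$ are polynomially bounded in $L$ and in the argument of the logarithm defining $L$. For large $C_0$, both block lengths $K$ therefore satisfy
$$L\ge\max\{\log(2/\delta),\,1+\log K\},\qquad(2/3)^{L/2}\le(NKH)^{-1/2},\qquad2R|\mathcal Z|e^{-L}\le\delta/2.$$
There are at most $L$ epochs. Each has at most $L^2$ rounds of length $K_1$ and $4HL$ rounds of length $K_2$. This gives the round and sample counts in Theorem 4.1.

### D.1 Privacy

Call a prefix good if $m(z)\in I(z)$ for every $z$ in the current call. This depends only on the prefix and the MDP.

Fix a round and an agent, and condition on the whole past. Let $\eta_t$ be the step size that the agent uses at time $t$, with $\eta_t=0$ if it does not update. It is determined before $S_{t+1}$ is drawn. Write
$$x(z)=M(z)+(m(z)-c(z))\,W(z),\tag{9}$$
$$M(z)=\sum_{t:z_t=z}\eta_t(Y_t-m(z)),\qquad W(z)=\sum_{t:z_t=z}\eta_t .$$
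The partial sums of $M$ form a martingale. Each update has size at most $1/16$, so $|x(z)|\le5/16$ throughout.

**Lemma D.1.** *Let $\mathcal E$ be the event that, in every round and at every pair, the average sign is within $\rho$ of its conditional mean. For any policies, $\mathbb P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, all prefixes are good.*

*Proof.* The probability bound follows from Hoeffding's inequality and a union bound. By (9), the average sign at $z$ has conditional mean
$$(m(z)-c(z))\cdot\frac1N\sum_i\mathbb EW^i(z),\tag{10}$$
where $W^i\ge0$. On $\mathcal E$, an average above $\rho$ therefore implies $m(z)>c(z)$, and an average below $-\rho$ implies $m(z)<c(z)$. So no update removes $m(z)$ from $I(z)$. ∎

**Lemma D.2.** *Given a good prefix, each agent's next message is $8\beta^2$-fair.*

*Proof.* If $z$ is visited $n(z)$ times, then $W(z)\le2\eta(z)\sqrt{n(z)}$. Since $|m(z)-c(z)|\le|I(z)|$, at all times
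$$|x(z)-M(z)|\le2\beta\sqrt{n(z)/K}\le1/8.\tag{11}$$
Thus $x,M\in[-\frac12,\frac12]^{\mathcal Z}$. Since $\sum_zn(z)=K$, we also have $|x-M|^2\le4\beta^2$.

Fix a sign vector $b$. The function $p_M(b)=\prod_z\frac{1+b(z)M(z)}2$ is affine in each coordinate of $M$. At time $t$, only coordinate $z_t$ changes, and its increment has mean zero given the past and $z_t$. So $p_M(b)$ is a martingale, and $\mathbb Ep_M=U$.

The message has law $\mathbb Ep_x$. For $\lambda\notin(0,1)$, the function $p^\lambda q^{1-\lambda}$ is jointly convex. Hence, by (3),
$$\sum_b(\mathbb Ep_x(b))^\lambda\,U(b)^{1-\lambda}\le\mathbb E\sum_bp_x(b)^\lambda p_M(b)^{1-\lambda}\le e^{8\beta^2\lambda(\lambda-1)}.$$
The law given only the prefix is a mixture of such laws. ∎

Since $8\beta^2R=\alpha^2/(36L)$, Lemma A.1 proves part 1 of Theorem 4.1.

### D.2 Width of the intervals

From now on, assume the hypotheses of part 2.

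**Lemma D.3.** *Let $\sigma(z)$ be the standard deviation of $Y_t$ given $z_t=z$. On $\mathcal E$, every call made by Algorithm 4 ends with*
$$|I(z)|\le\frac{C_2L}{\sqrt{NK\mu}}\Big(\sigma(z)+\frac u{\sqrt h}\Big),$$
*where $C_2$ is an absolute constant independent of $C_0$ and $C_1$.*

*Proof.* Fix $z$. Let $j$ be the largest index in the call with $u2^{-j}\ge\sigma(z)$. Then $u2^{-j}\le2\sigma(z)+2u/\sqrt h$. Consider a round with this index, conditioned on a past with a good prefix.

*Visits.* Call agent $i$ active if $K\mu^i(z)\ge128(\tau+h)$. After $t$ steps, its chain is within $2^{-\lfloor t/\tau\rfloor}$ of stationarity. Under stationarity, the number of visits in $K/2$ steps therefore has mean $K\mu^i(z)/2$ and variance at most $2K\mu^i(z)\tau$. For an active agent, Chebyshev's inequality shows that it is below $K\mu^i(z)/4$ with probability at most $1/4$. The first half of the block brings the chain within $1/4$ of stationarity. So $n(z)\ge K\mu^i(z)/4$ with probability at least $1/2$.

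*Updates.* We have $\mathbb EM(z)^2\le\sigma(z)^2\eta(z)^2(1+\log K)\le1/256$. By Doob's inequality, $|M(z)|\le1/8$ throughout the round with probability at least $3/4$. In that case (11) shows that no update at $z$ is skipped.

For an active agent, both events hold with probability at least $1/4$. Then $n(z)\ge h\ge4^j$, and so $W^i(z)\ge\eta(z)\sqrt{n(z)}$. For large $C_1$, every call has $K\mu\ge512(\tau+h)$. Discarding the inactive agents gives
$$\frac1N\sum_i\mathbb EW^i(z)\ge\frac{\eta(z)}8\Big(\sqrt{K\mu}-\sqrt{128(\tau+h)}\Big)\ge\frac{\eta(z)\sqrt{K\mu}}{16}.$$

*Shrinking.* One of the two trisection points of $I(z)$ is at distance at least $|I(z)|/6$ from $m(z)$. By (10), on $\mathcal E$, a pair of rounds reduces the length to at most $2/3$ of its value whenever $|I(z)|\,\eta(z)\sqrt{K\mu}>192\rho$. This condition reads
$$\min\Big\{\beta\sqrt\mu,\ \frac{|I(z)|\,2^j\sqrt{K\mu}}{16u\sqrt L}\Big\}>192\rho.$$
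The first term exceeds $192\rho$ by the assumption on $N$. So the interval shrinks until its length is at most $3072\sqrt2\,u2^{-j}L/\sqrt{NK\mu}$. The $L/2$ available pairs of rounds suffice, because $(2/3)^{L/2}u\le u/\sqrt{NKh}$. Later rounds never enlarge the interval. ∎

### D.3 Accuracy

We work on $\mathcal E$. By Lemma D.1, $\ell_0+\ell\le\mathcal TQ$ at each update. Since $\mathcal T$ is monotone, the invariant $Q\le\mathcal TQ$ is preserved. Hence the iterates increase, they stay below $Q^*$, and the truncation at $H$ is inactive. For $Q$-learning, the invariant also shows that the $Q$-function of the greedy policy is at least $Q$.

Let $\pi$ be the target policy, or an optimal policy in the case of $Q$-learning. Let $P^\pi$ be its transition matrix on $\mathcal Z$. Let $\sigma_*(z)$ be the standard deviation of $\gamma V_{Q^*}(S_{t+1})$ given $z_t=z$.

We use the total variance argument of [2]. Entrywise,
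$$\sigma_*^2=\gamma^2P(V_{Q^*}^2)-(Q^*-r)^2\le\gamma P^\pi\big((Q^*)^2\big)-(Q^*)^2+2H.$$
Hence $(\mathrm{Id}-\gamma P^\pi)^{-1}\sigma_*^2\le2H^2$. The rows of $(\mathrm{Id}-\gamma P^\pi)^{-1}$ sum to $H$, so Cauchy–Schwarz gives
$$(\mathrm{Id}-\gamma P^\pi)^{-1}\sigma_*\le\sqrt2H^{3/2}.\tag{12}$$

Consider an epoch that starts with error $e=\|Q^*-Q\|_\infty$, and put $\bar e=\max\{e,\epsilon\}$. In the first call, $\sigma\le\sigma_*+e$. In the other calls, $\sigma\le u\le\bar e$. For large $C_1$, Lemma D.3 therefore gives
$$\mathcal TQ-\ell_0-\ell\le\xi:=\frac{\epsilon}{20H^{3/2}}\big(\sigma_*+e+\sqrt H\big)+\frac{\bar e}{10H}.$$
Each update satisfies $0\le Q^*-Q_{\rm new}\le\gamma P^\pi(Q^*-Q)+\xi$. After $\lceil3H\rceil$ updates, (12) and $\gamma^{3H}\le1/20$ bound the error by
$$\frac e{20}+\frac{(\sqrt2+1)\epsilon}{20}+\frac e{20}+\frac{\bar e}{10}\le\frac{\bar e}2.$$
The initial error is at most $H$, so the final error is at most $\epsilon$. This proves Theorem 4.1. ∎

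## E. Lower Bounds for Federated Reinforcement Learning

### E.1 Proof of Theorem 4.2, part 1

The states are $0$ and $1$, the reward equals the state, and every agent starts at $0$. The actions are *probe* and *default*. With $q=1/(4H)$, the transitions are as follows.

- From state $0$, either action moves to $1$ with probability $q$.
- From state $1$, default moves to $0$ with probability $2q$.
- From state $1$, probe moves to $0$ with an unknown probability $\theta\in[q,2q]$.

Policy $k$ acts uniformly in state $0$ and probes with probability $k$ in state $1$. State $1$ has stationary probability in $[1/3,1/2]$, and the state chain has second eigenvalue in $[0,1-2q]$. This gives the stated frequencies and mixing time.

Always probing is optimal, and we also use it as the target policy for TD-learning. Solving the Bellman equation gives
$$Q^*(0,\cdot)=\frac{\gamma}{4\big(1-\gamma+\gamma(\theta+q)\big)},\qquad|\partial_\theta Q^*(0,\cdot)|\ge\frac{H^2}{49}.$$
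The parameters $\theta_0=q$ and $\theta_1=q+100\epsilon/H^2\le2q$ therefore give values more than $2\epsilon$ apart.

The score $\psi$ of a trajectory is a martingale with one increment for each probe in state $1$. Each increment has conditional variance $1/(\theta(1-\theta))\le6H$ and absolute value at most $4H$. Hence
$$\mathbb E[\psi^2\mid k]\le6THk,\qquad|\psi|\le B:=4TH.$$
Put $A=\sqrt{6TH\mu_w}$. The assumption on $\delta$ gives $\delta B^2\le A^2$.

The derivations of (5) and (6) apply here. Integrating (6) over the level sets of $g_i^2$ gives $\mathbb E[g_i^2\mid k_i=k]\le e^\alpha\mathbb Eg_i^2+\delta B^2$. By Cauchy–Schwarz for each profile,
$$\mathbb Eg_i^2=\sum_kw_k\,\mathbb E[g_i\psi_i\mid k_i=k]\le A\sqrt{e^\alpha\,\mathbb Eg_i^2+A^2}.$$
Thus $\mathbb Eg_i^2\le4A^2$, and $F_\Pi\le24NTH\mu_w$.

Accuracy forces the two transcript laws to be at total variation distance at least $1/2$. Therefore
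$$\frac12\le\frac12\int_{\theta_0}^{\theta_1}\sqrt{F_\Pi(\theta)}\,d\theta\le\frac{50\epsilon}{H^2}\sqrt{24NTH\mu_w},$$
which is the claim. ∎

### E.2 Proof of Theorem 4.2, part 2

Let the initial state and all transitions be uniform. One action $a_0$ has reward $1$ in every state, and the other rewards form a vector $\theta\in\{0,1\}^n$. Always playing $a_0$ is optimal, and it is also the target policy. Since $Q^*=r+\gamma H$, an estimate with error below $1/2$ determines $\theta$.

Call an agent *idle* if it always plays $a_0$. Its data then have a law that does not depend on $\theta$. Define three transcript laws:

- $\mathbb P_\theta$, when all agents act uniformly;
- $\mathbb P^i_\theta$, when agent $i$ is idle and the others act uniformly;
- $\mathbb P^0$, when all agents are idle.

The last law does not depend on $\theta$. Put $\Lambda_i=\log(\mathbb P_\theta/\mathbb P^i_\theta)$. Averaging (2) over the data shows that $\Lambda_i$ involves only agent $i$'s factor. Hence, on the support of $\mathbb P_\theta$,
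$$\Lambda:=\log(\mathbb P_\theta/\mathbb P^0)=\sum_i\Lambda_i .$$

Privacy gives $\mathbb P_\theta(\Lambda_i>2\alpha)\le e^{-\alpha}\mathbb P_\theta(\Lambda_i>2\alpha)+\delta$. So this event has probability at most $2\delta/\alpha$ under $\mathbb P_\theta$, and therefore also under $\mathbb P^i_\theta$. By symmetry, $B_i=\{|\Lambda_i|>2\alpha\}$ has probability at most $4\delta/\alpha$ under both laws.

For $|x|\le2$, we have $x\le1-e^{-x}+\frac54x^2$. Therefore
$$\mathbb E_\theta[\Lambda_i1_{B_i^c}]\le\mathbb P_\theta(B_i^c)-\mathbb P^i_\theta(B_i^c)+5\alpha^2\le5\alpha^2+4\delta/\alpha.$$
Let $\mathcal B=\bigcup_iB_i$. Then $\mathbb P_\theta(\mathcal B)\le4N\delta/\alpha\le0.04$. Since $|\sum_i\Lambda_i1_{B_i^c}|\le2N\alpha$,
$$\mathbb E_\theta[\Lambda1_{\mathcal B^c}]\le5N\alpha^2+4N\delta/\alpha+8N^2\delta\le5N\alpha^2+0.12.$$
The negative part of $\Lambda$ has mean at most $e^{-1}\mathbb E_\theta[e^{-\Lambda}]\le e^{-1}$. Hence $\mathbb E_\theta[\Lambda^+1_{\mathcal B^c}]\le5N\alpha^2+1$.

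Let $\hat\theta$ be the decoded reward vector. Apply Markov's inequality on $\{\Lambda>n/2\}$, and change measure on its complement:
$$\frac34\le\mathbb P_\theta(\hat\theta=\theta)\le0.04+\frac{10N\alpha^2+2}n+e^{n/2}\,\mathbb P^0(\hat\theta=\theta).$$
Average over the $2^n$ values of $\theta$. The last term becomes at most $e^{n/2}2^{-n}\le0.15$, and $2/n\le0.2$. Thus $10N\alpha^2/n\ge0.36$, which gives $N\ge n/(30\alpha^2)$. ∎
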